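# A SHORT CONVERGENCE PROOF FOR A COMPOSITE ALGORITHM FOR SPLIT EQUILIBRIUM PROBLEMS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Zheng and Liou proposed an anchored algorithm for a split problem involving two monotone equilibrium problems and two inverse strongly monotone variational inequalities in Hilbert spaces. Under the usual conditions on the bifunctions and parameters, they proved strong convergence to the solution nearest to the anchor, provided that a solution exists. We give a short, self-contained proof of their theorem, based on one recursive inequality and one weak limit. It needs no preliminary bound on the iterates, no asymptotic regularity and no monotone/non-monotone case distinction. The anchoring weights in $(0,1)$ are only required to tend to zero and to have a divergent sum.*

**Keywords:** equilibrium, variational inequality, split problem, Halpern iteration, penalty method.

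**MSC2020:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Equilibrium problems and variational inequalities give a common language to many models in optimization and economics. In a split problem, two such models are posed in different spaces and coupled by a linear operator. The prototype is the split feasibility problem [6], which can be solved by the CQ method [4]. Versions for fixed points, variational inequalities and equilibria appear in [8], [7] and [13], respectively.

Let $D$ be a nonempty closed convex set in a real Hilbert space $H$. For $\phi:D\times D\to\mathbb R$ and $f:D\to H$, put

$$\mathrm{EP}(\phi)=\{z\in D:\ \phi(z,y)\ge0\ \ \forall y\in D\},$$

$$\mathrm{VI}(D,f)=\{z\in D:\ \langle f(z),y-z\rangle\ge0\ \ \forall y\in D\}.$$

Given such data $(C,\psi,f_1)$ in $H_1$ and $(Q,\varphi,f_2)$ in $H_2$, and a bounded linear operator $A:H_1\to H_2$, the problem is to find a point of

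$$\Omega=\{q\in \mathrm{VI}(C,f_1)\cap\mathrm{EP}(\psi):\ Aq\in\mathrm{VI}(Q,f_2)\cap\mathrm{EP}(\varphi)\}.\tag{1}$$

Zheng and Liou [21] treat it by an iteration of Halpern type [11] with anchor $\hat u$ and weights $\gamma_n$. Their Theorem 3.1 gives strong convergence to $p=P_\Omega(\hat u)$. Its hypotheses are those of Theorem 3.1 below, together with

$$\beta\|A\|^2<1\quad\text{and}\quad(\gamma_n-\gamma_{n-1})/\gamma_n\to0,\tag{2}$$

where $\beta$ is the step size of the coupling step. They first bound the iterates and prove $x_{n+1}-x_n\to0$. They then show that the residuals vanish, identify the weak cluster points and estimate an inner product. Xu's lemma on real sequences [19] is applied twice.

Three other routes to results of this kind are known to us.

- One can reduce the algorithm to Halpern's iteration for an averaged operator (compare [14]) and quote the convergence theorem of [9, 17]. A related split problem is handled by such a citation in [5, Theorem 4.5]. The convergence argument then lies in the quoted theorem.
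- One can bound the iterates and distinguish whether $\|x_n-p\|$ is eventually monotone, following Maingé [15]. The sequence lemmas of [12, 16] package this reasoning. A recent relative is [1, Lemma 3.1].
- One can bound the iterates and move the squared residual, divided by $\gamma_n$, into the error term of Xu's lemma, next to an inner product. One then shows that the upper limit of this term is finite and evaluates it along a subsequence. This is the closest precedent, and we borrow its division by $\gamma_n$. We recall the device from [18, 20], which we cite from memory.

Our simplification is to keep the negative term in the identity for the squared norm of a convex combination. No inner product then occurs in the recursion, and its error is governed by

$$E_n=(\text{distance of an intermediate iterate from }\hat u)^2+\frac{\text{weighted sum of squared residuals}}{\gamma_n}.$$

This is a penalty function for the problem of projecting $\hat u$ onto $\Omega$. A bound on $E_n$ along a subsequence gives three things at once: a weak cluster point, its membership in $\Omega$, and a bound on its distance from $\hat u$. As in the classical analysis of penalty methods, it follows that $\liminf E_n\ge\|p-\hat u\|^2$, which is exactly what the recursion requires.

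The proof does not use (2). This relaxation can also be obtained by the first route above, so our contribution is the proof and not the statement.

## 2. Preliminaries

In this section, $D$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\phi:D\times D\to\mathbb R$.

**Notations:** We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence and $\mathrm{Fix}(F)$ for the fixed point set of $F$. An operator $f$ is $\mu$-inverse strongly monotone ($\mu$-ism), where $\mu>0$, if on its domain

$$\langle f(x)-f(y),x-y\rangle\ge\mu\|f(x)-f(y)\|^2.$$

The metric projection $z=P_D(x)$ is characterized by

$$z\in D,\qquad\langle x-z,z-y\rangle\ge0\quad\forall y\in D.\tag{3}$$

**Conditions:** For all $x,y,z\in D$ we require:

(ep1) $\phi(x,x)=0$;

(ep2) $\phi(x,y)+\phi(y,x)\le0$;

(ep3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(ep4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

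**Tools:** We use the following textbook facts [2].

(i) Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, and they are weakly compact when bounded. The norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence.

(ii) For $x,y\in H$ and $\gamma\in[0,1]$,

$$\|\gamma x+(1-\gamma)y\|^2=\gamma\|x\|^2+(1-\gamma)\|y\|^2-\gamma(1-\gamma)\|x-y\|^2.\tag{4}$$

(iii) A lower semicontinuous convex function $D\to\mathbb R$ has a continuous affine minorant. A nonempty open convex set in $\mathbb R^m$ can be separated from any point outside it. These two facts are used only in Lemma 2.1.

Both lemmas below are classical [2, 3, 10], and we include their standard proofs for completeness. The existence assertion in the first one, which [21] quotes from [10], serves only to define the operators in the algorithm.

**Lemma 2.1.** *Assume (ep1)–(ep4) and let $\lambda>0$. For each $x\in H$, exactly one $z\in D$ satisfies*

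$$\lambda\phi(z,y)+\langle y-z,z-x\rangle\ge0\quad\forall y\in D.\tag{5}$$

*Denote it by $J_\lambda^\phi x$. If $z=J^\phi_\lambda x$ and $z'=J^\phi_\lambda x'$, then*

$$\langle z-z',(x-z)-(x'-z')\rangle\ge0.\tag{6}$$

*Proof.* Let $z,z'$ solve (5) for $x,x'$. Test each inequality at the other solution, add, and use (ep2). This gives (6), and taking $x=x'$ gives uniqueness.

For existence, set
$$h(y,z)=\lambda\phi(y,z)+\langle z-y,z-x\rangle,\qquad D_y=\{z\in D:h(y,z)\le0\}.$$
Each $D_y$ is closed and convex, and it is bounded because $\phi(y,\cdot)$ has a continuous affine minorant.

Take $y_1,\dots,y_m\in D$, and let $c$ be the minimum of $\max_ih(y_i,\cdot)$ on their compact convex hull $\Delta$. The open convex set
$$\{s\in\mathbb R^m:\ \text{for some }z\in\Delta,\ s_i>h(y_i,z)\text{ for all }i\}$$
omits $(c,\dots,c)$ and is stable under increasing coordinates. Separation therefore gives $t_i\ge0$ with $\sum_i t_i=1$ and $\sum_it_ih(y_i,\cdot)\ge c$ on $\Delta$. At the point $\sum_jt_jy_j$ the inner products cancel, so (ep4) and (ep2) give
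$$c\le\lambda\sum_{i,j}t_it_j\phi(y_i,y_j)\le0 .$$
Thus any finitely many of the sets $D_y$ meet. By weak compactness, some $z$ lies in all of them.

For $y\in D$ and $t\in(0,1)$, put $y_t=ty+(1-t)z$. From (ep1), (ep4) and $h(y_t,z)\le0$,
$$0\le t\lambda\phi(y_t,y)+(1-t)\lambda\phi(y_t,z)\le t\lambda\phi(y_t,y)+t(1-t)\langle y-z,z-x\rangle .$$
Divide by $t$, let $t\downarrow0$ and use (ep3) to obtain (5). □

**Lemma 2.2.** *Let $F:K\to D$ be one of the following operators:*

- *$F=J_\lambda^\phi$, where $K=H$, $\lambda>0$ and $\phi$ satisfies (ep1)–(ep4);*
- *$F=P_D(I-\alpha f)$, where $K=D$ or $K=H$, $f:K\to H$ is $\mu$-ism and $0<\alpha<2\mu$.*

*Then:*

(i) *$\mathrm{Fix}(F)$ is closed and convex, and equals $\mathrm{EP}(\phi)$ or $\mathrm{VI}(D,f)$, respectively;*

(ii) *there is $\kappa>0$ such that $\|Fx-p\|^2\le\|x-p\|^2-\kappa\|x-Fx\|^2$ for all $x\in K$ and $p\in\mathrm{Fix}(F)$;*

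(iii) *if $x_k\in K$, $x_k\rightharpoonup q$ and $x_k-Fx_k\to0$, then $q\in\mathrm{Fix}(F)$.*

*Proof.* For $x,y\in K$, put $a=Fx-Fy$ and $b=(x-Fx)-(y-Fy)$, so that $a+b=x-y$. In the first case, $\langle a,b\rangle\ge0$ by (6). In the second, put $g=f(x)-f(y)$. Adding two instances of (3) gives $\langle a,b-\alpha g\rangle\ge0$, whence
$$\langle a,b\rangle\ge\alpha\langle g,x-y-b\rangle\ge\alpha\mu\|g\|^2-\alpha\|g\|\|b\|\ge-\frac{\alpha}{4\mu}\|b\|^2 .$$
With $\kappa=1$ or $\kappa=1-\alpha/(2\mu)$, respectively, we get

$$2\langle x-y,b\rangle\ge(1+\kappa)\|b\|^2.\tag{7}$$

For (ii), take $y=p$ and expand $\|Fx-p\|^2=\|(x-p)-b\|^2$.

For (iii), note that $q\in K$, and take $x=x_k$, $y=q$. Then $b\to Fq-q$ strongly and $x_k-q\rightharpoonup0$. The left side of (7) tends to $0$, so $Fq=q$.

The equalities in (i) are read off from (5) and (3). Finally, a point $p\in K$ is fixed if and only if $\|Fx-p\|^2\le\|x-p\|^2$ for all $x\in K$: use (ii) in one direction and $x=p$ in the other. These inequalities are affine in $p$, so $\mathrm{Fix}(F)$ is closed and convex. □

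## 3. Main results

We keep the following data throughout this section. The sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex in real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear. The operator $f_1:C\to H_1$ is $\mu_1$-ism, and $f_2:Q\to H_2$ is $\mu_2$-ism. The bifunctions $\psi$ on $C\times C$ and $\varphi$ on $Q\times Q$ satisfy (ep1)–(ep4). The set $\Omega$ is given by (1).

**Algorithm 3.1** ([21], without the restrictions (2))**.** *Choose $\hat u,x_0\in H_1$ and compute, for $n\ge0$,*

$$x_{n+1}=P_C(I-\alpha_1f_1)J^\psi_{\lambda_1}\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(Ax_n-P_Q(I-\alpha_2f_2)J^\varphi_{\lambda_2}Ax_n)\big)\big],$$

*with parameters satisfying:*

(i) *$0<\alpha_1<2\mu_1$ and $0<\alpha_2<2\mu_2$;*

(ii) *$\lambda_1,\lambda_2>0$;*

(iii) *$\beta>0$ and $\beta\|A\|^2\le1$;*

(iv) *$\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.*

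**Theorem 3.1.** *Under the assumptions above, if $\Omega\ne\emptyset$, then the iterates of Algorithm 3.1 satisfy $\|x_n-P_\Omega(\hat u)\|\to0$.*

*Proof.* Lemma 2.2 applies to the four operators
$$J_1=J^\psi_{\lambda_1},\quad S_1=P_C(I-\alpha_1f_1),\quad J_2=J^\varphi_{\lambda_2},\quad S_2=P_Q(I-\alpha_2f_2).$$
Let $\kappa$ be the least of their four constants. By Lemma 2.2(i), $\Omega$ is closed and convex. Put $p=P_\Omega(\hat u)$ and $d=\|p-\hat u\|$. One iteration reads

$$\begin{aligned}
z_n&=J_2Ax_n, & v_n&=S_2z_n, & w_n&=x_n-\beta A^*(Ax_n-v_n),\\
y_n&=\gamma_n\hat u+(1-\gamma_n)w_n,\quad & u_n&=J_1y_n,\quad & x_{n+1}&=S_1u_n .
\end{aligned}$$

Collect the squared residuals in the two spaces as
$$r_n=\|y_n-u_n\|^2+\|u_n-x_{n+1}\|^2,\qquad s_n=\|Ax_n-z_n\|^2+\|z_n-v_n\|^2 .$$

*The recursion.* Applying Lemma 2.2(ii) twice in each space gives

$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2-\kappa r_n,\qquad\|v_n-Ap\|^2\le\|Ax_n-Ap\|^2-\kappa s_n.\tag{8}$$

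Since $\beta^2\|A\|^2\le\beta$,

$$\begin{aligned}
\|w_n-p\|^2&\le\|x_n-p\|^2-2\beta\langle Ax_n-Ap,Ax_n-v_n\rangle+\beta\|Ax_n-v_n\|^2\\
&=\|x_n-p\|^2+\beta\big(\|v_n-Ap\|^2-\|Ax_n-Ap\|^2\big)\\
&\le\|x_n-p\|^2-\beta\kappa s_n .
\end{aligned}\tag{9}$$

By (4),

$$\|y_n-p\|^2=\gamma_nd^2+(1-\gamma_n)\|w_n-p\|^2-\gamma_n(1-\gamma_n)\|w_n-\hat u\|^2.\tag{10}$$

Combining (8)–(10) with $r_n\ge(1-\gamma_n)r_n$, we obtain

$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+\gamma_n\big(d^2-(1-\gamma_n)E_n\big),\tag{11}$$

where

$$E_n=\|w_n-\hat u\|^2+\frac{\kappa(r_n+\beta s_n)}{\gamma_n}.$$

*The weak limit.* We claim that $L:=\liminf_nE_n\ge d^2$. We may assume $L<\infty$. In this paragraph, all limits are taken along a subsequence on which $E_n\to L$. On it, $w_n$ is bounded, and $r_n,s_n\to0$ because $\gamma_n\to0$. After a further extraction, $w_n\rightharpoonup q$ for some $q$. Moreover,
$$x_n-w_n=\beta A^*(Ax_n-v_n)\to0,\qquad y_n-w_n=\gamma_n(\hat u-w_n)\to0 .$$
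Hence $x_n,y_n,u_n\rightharpoonup q$ and $Ax_n,z_n\rightharpoonup Aq$. The relations $r_n,s_n\to0$ say that
$$y_n-J_1y_n,\qquad u_n-S_1u_n,\qquad Ax_n-J_2Ax_n,\qquad z_n-S_2z_n$$
all tend to $0$. So $q\in\Omega$ by Lemma 2.2(iii) and (i). Since $p$ is the point of $\Omega$ nearest to $\hat u$,
$$d^2\le\|q-\hat u\|^2\le\liminf\|w_n-\hat u\|^2\le L,$$
which proves the claim.

*Convergence.* Let $\varepsilon>0$. By the claim and $\gamma_n\to0$, there is $N$ such that $d^2-(1-\gamma_n)E_n\le\varepsilon$ for all $n\ge N$. For these $n$, (11) gives
$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\gamma_n)\big(\|x_n-p\|^2-\varepsilon\big)\le\dots\le\|x_N-p\|^2\prod_{k=N}^n(1-\gamma_k).$$
The product tends to $0$ because $\sum_k\gamma_k=\infty$. Thus $\limsup_n\|x_n-p\|^2\le\varepsilon$ for every $\varepsilon>0$. □

The two special cases considered in [21] follow.

**Algorithm 3.2.** *Choose $\hat u,x_0\in H_1$ and, under (ii)–(iv) of Algorithm 3.1, compute*
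$$x_{n+1}=J^\psi_{\lambda_1}\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(Ax_n-J^\varphi_{\lambda_2}Ax_n)\big)\big].$$

**Corollary 3.1.** *If $\Omega_1=\{q\in\mathrm{EP}(\psi):Aq\in\mathrm{EP}(\varphi)\}$ is nonempty, then the iterates of Algorithm 3.2 tend to $P_{\Omega_1}(\hat u)$ in norm.*

*Proof.* Take $f_1=f_2=0$ in Theorem 3.1. The projections can be omitted because the resolvents take values in $C$ and $Q$. □

The next algorithm evaluates $f_1$ and $f_2$ at points that need not lie in $C$ and $Q$. For this algorithm only, we therefore assume that each $f_i$ is defined and $\mu_i$-ism on all of $H_i$.

**Algorithm 3.3.** *Choose $\hat u,x_0\in H_1$ and, under (i), (iii) and (iv) of Algorithm 3.1, compute*
$$x_{n+1}=P_C(I-\alpha_1f_1)\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(Ax_n-P_Q(I-\alpha_2f_2)Ax_n)\big)\big].$$

**Corollary 3.2.** *Let $f_i:H_i\to H_i$ be $\mu_i$-ism for $i=1,2$. If $\Omega_2=\{q\in\mathrm{VI}(C,f_1):Aq\in\mathrm{VI}(Q,f_2)\}$ is nonempty, then the iterates of Algorithm 3.3 tend to $P_{\Omega_2}(\hat u)$ in norm.*

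*Proof.* Repeat the proof of Theorem 3.1 with $\Omega_2$ in place of $\Omega$ and with $J_1,J_2$ the identity operators. These fix every point and trivially have properties (ii) and (iii) of Lemma 2.2. For $S_i$, use that lemma with $K=H_i$. □

## 4. Conclusion

We have proved the theorem of Zheng and Liou from basic Hilbert space facts, without the restrictions (2). The key step is to retain the term $\|w_n-\hat u\|^2$ in (10). It supplies the compactness usually obtained from a bound on the iterates, and it replaces the usual inner product estimate by the definition of a nearest point. Strong convergence then follows by iterating the single inequality (11).
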